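# A Sharp Round Threshold for Lovasz-Schrijver SDP Relaxations of Vertex Cover on Random 3XOR Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the LS+ relaxations of Vertex Cover on the FGLSS graph of a random 3XOR instance with $n$ variables and $\Delta n$ equations.

Schoenebeck, Trevisan and Tulsiani prove that, for large constant $\Delta$, such graphs keep an integrality gap close to $7/6$ for $\Omega_\Delta(n)$ rounds. Arguments based on expansion, including later ones for the Lasserre hierarchy, stop at about $n/\Delta^2$ rounds.

We prove that, for large constant $\Delta$, the optimum stays within a factor $1+o(1)$ of its one-round value for
$$(1+o_\Delta(1))\,\frac{n}{24\,\Delta\ln\Delta}$$
rounds, and no longer. We also show that $O_\varepsilon(n/\Delta)$ rounds reduce the gap to $1+\varepsilon$ when $\Delta$ is large in terms of $\varepsilon$.

## 1 Introduction

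The LS+ method of Lovasz and Schrijver [LS91] tightens a relaxation of a 0/1 program in rounds, each of which adds linear and semidefinite constraints. An integrality gap that survives many rounds rules out a large family of algorithms without any complexity assumption.

Schoenebeck, Trevisan and Tulsiani [STT06], building on Feige and Ofek [FO06] and on Alekhnovich, Arora and Tourlakis [AAT05], prove that a gap of $7/6-\varepsilon$ for Vertex Cover survives $c_\varepsilon N$ rounds on graphs with $N$ vertices. Their graphs come from random 3XOR instances of density $\Delta=\Theta(1/\varepsilon^2)$. No graph obtained from 3XOR in this way has a gap above $7/6$ after the first round. What can be improved for these graphs is therefore the number of rounds.

Schoenebeck [Sch08] extends the bound to the Lasserre hierarchy (see also Grigoriev [Gri01]). Kothari, Mori, O'Donnell and Witmer [KMOW17] give Lasserre solutions of degree $\Omega(n/(\Delta^2\log\Delta))$ for the 3XOR instance, and such solutions carry over to its graph. This route cannot go much further. Raghavendra, Rao and Schramm [RRS17] show that degree $(n/\Delta^2)\,\mathrm{polylog}\,n$ certifies that only about half of the equations are satisfiable.

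Other work improves the ratio or the model. Georgiou, Magen, Pitassi and Tourlakis [GMPT07] obtain a gap of $2-o(1)$ for $\Omega(\sqrt{\log N/\log\log N})$ rounds on different graphs, and a recent preprint [Ope26] proves NP-hardness of every factor below 2. Pelleriti and Pokutta [PP26] prove exponential size bounds for semidefinite formulations with ratio below $7/6$. None of these results determines how long the graphs of [STT06] resist LS+.

### Our Results

We determine this number of rounds, including its leading constant. Let $\Delta$ be a large constant and put
$$r^*=\frac{n}{24\,\Delta\ln\Delta}.$$
With high probability, $(1-\varepsilon)r^*$ rounds improve on the first round by only $o(n)$, while $(1+\varepsilon)r^*$ rounds improve on it by $\Omega_{\Delta,\varepsilon}(n)$. The lower bound gives $c_\varepsilon=\Omega(\varepsilon^4/\log(1/\varepsilon))$ for these graphs, where [KMOW17] gives $\Omega(\varepsilon^6/\log(1/\varepsilon))$.

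The improvement that we prove just past $r^*$ is small. The point at which the gap falls all the way to $1+\varepsilon$ is located only up to a factor $O_\varepsilon(\log\Delta)$. For growing densities, up to a small power of $n$, we show that the fall from $7/6-\varepsilon$ to $1+\varepsilon$ takes place between $n/\Delta^{1+\varepsilon}$ and $O_\varepsilon(n/\Delta)$ rounds.

Our protection matrices are those of [STT06], slightly damped. The new difficulty is that the equations on which the prover must commit may be unsatisfiable. We show that they are always *nearly* independent, and that the few equations to be given up can be chosen so that each is lost with small probability. The pinning step in this argument is borrowed from work on random linear systems [ACGM20]. In place of expansion we use a potential of the kind familiar from Shelah and Spencer [SS88].

The constant 24 comes from a bootstrap percolation problem. For the analogous problem on random graphs, Feige, Krivelevich and Reichman [FKR17] build small contagious sets out of large components, and Angel and Kolesnik [AK21] prove a lower bound by large deviations. We adapt both ideas.

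## 2 The Lovasz-Schrijver Method

### 2.1 Definitions

For a graph $G$, let $IS(G)$ be the cone of vectors $(y_0,(y_u)_{u\in V})$ with $0\le y_u\le y_0$ for all vertices and $y_u+y_v\le y_0$ for all edges.

For a cone $K$, a vector $\mathbf y$ is in $N_+(K)$ if it has a *protection matrix*. This is a positive semidefinite matrix $Y$ whose diagonal and row $Y_0$ both equal $\mathbf y$, and such that $Y_u\in K$ and $Y_0-Y_u\in K$ for all $u$. We write
$$K_r=\{y:(1,y)\in N_+^r(IS(G))\}.$$
The $r$-round relaxation of Vertex Cover is the image of $K_r$ under $y\mapsto\mathbf 1-y$ [STT06, Lemma 2].

### 2.2 Monotonicity and Conditioning

We use two standard facts.

**Fact 1** *Membership in $K_r$ is preserved by restricting to an induced subgraph, by adding vertices of value zero, and by lowering coordinates toward zero.*

The first two parts follow by induction, deleting a row and column of $Y$ or adding zero ones. The third then follows by convexity.

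**Fact 2** *Let $y\in K_r$ with $r\ge1$, and let $Y$ be a protection matrix with Gram vectors $\mathbf b_0,\mathbf b_u$.*

1. *Adjacent vertices have orthogonal vectors. Hence every clique has total weight at most 1.*
2. *If $y_u>0$, then $Y_u/y_u$ gives a point $y^u\in K_{r-1}$ with $y^u_u=1$. Moreover $y=y_u\,y^u+(1-y_u)\,y'$ for some $y'\in K_{r-1}$. Coordinates equal to 1 in $y$ equal 1 in every point that has positive weight in this decomposition.*

## 3 Overview of Our Results

We write an equation as $x_ix_jx_k=b$, with values in $\{\pm1\}$. A *random instance of density $\Delta$* has $m=\Delta n$ independent equations, each with a uniform ordered triple of distinct variables and a uniform sign. "With high probability" refers to $n\to\infty$.

The FGLSS graph $G_\varphi$ has a vertex $u=(u_i,u_j,u_k)$ for each of the four satisfying assignments of each equation. Vertices are adjacent when they disagree on a variable. Put $\mathrm{val}_r(\varphi)=\max_{y\in K_r}\sum_uy_u$, and let $\mathrm{opt}(\varphi)$ be the largest number of equations that one assignment satisfies. The Vertex Cover gap after $r$ rounds is
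$$\frac{4m-\mathrm{opt}(\varphi)}{4m-\mathrm{val}_r(\varphi)}.\tag{1}$$
We have $\mathrm{val}_r\le m$ for $r\geq1$, and $\mathrm{opt}\ge m/2$. By Hoeffding's inequality and a union bound, $\mathrm{opt}\le(1/2+\Delta^{-1/2})m$ with high probability.

An equation is *inside* a set $S$ of variables if all three of its variables are in $S$. Let $m(S)$ count these equations. For a parameter $0<\gamma\le1/10$, define
$$\delta(S)=|S|-(1+\gamma)\,m(S).$$

**Definition 3** *A set is $t$-reachable if it has an ordering in which every prefix $P$ satisfies $\delta(P)\le t$.*

A *cycle of length $k$* is a cycle through $k\ge2$ equations in the variable–equation incidence graph. For a set $A$ of equations and a set $U$ of variables, $A|_U$ is the family of incidence vectors of the equations in $\mathbb F_2^U$. Its *nullity* is $|A|-\mathrm{rank}(A|_U)$.

**Definition 4** *An instance is $g$-generic if it has no cycle of length at most $g$ and the following holds. Let $A$ be any set of at most $n/10$ equations, each with at least two variables in a set $U$. If no coset of the span of $A|_U$ contains more than $\sqrt n$ unit vectors, then $A|_U$ has nullity at most $5|A|/g$.*

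**Lemma 5 (Main)** *Let $\varphi$ be $g$-generic, where $40/\gamma<g\le\sqrt n$. Suppose that every $2r$-reachable set $S$ has $\delta(S)\ge0$ and $|S|\le n/20$. Then $(w/4,\ldots,w/4)\in K_r$, where $w=1-40/(\gamma g)$.*

The next two lemmas, proved in the Appendix, supply the hypotheses.

**Lemma 6** *Let $1\le\Delta\le n^{1/5}$ and $g=\lfloor\ln n/(2\ln(3000\Delta))\rfloor$. With high probability, at most $n^{2/3}$ equations lie on cycles of length at most $g$, and deleting them leaves a $g$-generic instance.*

**Lemma 7** *Each of the following holds with high probability.*

1. *For $1\le\Delta\le n^{1/5}$, every set of size at most $s_0=n(22\Delta)^{-1-3\gamma}$ has $\delta(S)\ge\gamma|S|/2$.*
2. *Let $\varepsilon>0$, let $\Delta$ be a sufficiently large constant, and let $\gamma=1/\ln^2\Delta$ and $r\le(1-\varepsilon)r^*$. Then every $2r$-reachable set has $\delta(S)\ge0$ and $|S|\le n/(6\Delta)$.*

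In Section 5 we prove two upper bounds.

**Lemma 8** *For every $\varepsilon>0$ and every sufficiently large constant $\Delta$ there is $\eta>0$ such that, with high probability, $\mathrm{val}_r\le(1-\eta)m$ for $r\ge(1+\varepsilon)r^*$.*

**Lemma 9** *For every integer $1\le q\le n$, with high probability, all $r\ge2$ satisfy*
$$\mathrm{val}_r\le\Big(\frac12+3\sqrt{q/\Delta}+\frac{8n}{q(r-1)}\Big)m.$$

Lemmas 6–8 are proved, and used, in the model where the number of equations is Poisson with mean $\Delta n$. This does not affect the theorems. The two models can be coupled to differ in at most $m^{2/3}$ equations with high probability, and one equation changes $\mathrm{val}_r$ by at most 1 when $r\ge1$.

**Theorem 10** *For every $\varepsilon>0$ and every sufficiently large constant $\Delta$ there is $\eta>0$ such that a random instance of density $\Delta$ satisfies, with high probability,*
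$$\mathrm{val}_r\ge\Big(1-O\Big(\frac{\ln^3\Delta}{\ln n}\Big)\Big)m\quad\text{for } r\le(1-\varepsilon)r^*,$$
$$\mathrm{val}_r\le(1-\eta)m\quad\text{for } r\ge(1+\varepsilon)r^*.$$
*In the first range the Vertex Cover gap is at least $7/6-\Delta^{-1/2}$.*

PROOF: Delete the equations on short cycles. This can only increase $\delta$, so the conclusions of Lemma 7 remain true. Apply Lemma 5 with $\gamma=1/\ln^2\Delta$, and give value zero to the deleted vertices. This proves the first bound, and the gap follows from (1). The second bound is Lemma 8. $\square$

**Theorem 11** *For every $\varepsilon>0$ there are $C,c>0$ such that the following holds with high probability when $C\le\Delta\le n^c$. The gap of $G_\varphi$ is at least $7/6-\varepsilon$ for $r\le n/\Delta^{1+\varepsilon}$, and at most $1+\varepsilon$ for $r\ge Cn/\Delta$.*

PROOF: We may assume $\varepsilon\le 2/5$. Take $\gamma=\varepsilon/4$ and $r=\lfloor\gamma s_0/5\rfloor$, which exceeds $n/\Delta^{1+\varepsilon}$ when $C$ is large. By Lemma 7(1), a $2r$-reachable set cannot have a prefix of size $\lfloor s_0\rfloor$. So it is smaller than $s_0$ and has $\delta\ge0$. Apply Lemmas 5 and 6 as before. By taking $c$ small we make $w$ as close to 1 as we wish.

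For the upper bound, use Lemma 9 with $q=\lfloor\varepsilon^2\Delta/36\rfloor$. $\square$

## 4 The Prover

This section proves Lemma 5. We fix an instance satisfying its hypotheses and write "reachable" for "$2r$-reachable". Put $\beta=20/(\gamma g)$, so that $w=1-2\beta$.

### 4.1 Some Intuition

In the prover–adversary view of LS+, the adversary names a vertex and the prover must condition its solution on that vertex. The prover of [STT06] maintains a partial assignment. It extends the assignment whenever part of the remaining instance fails to expand, and it satisfies every equation that it completes. It therefore cannot continue once it meets an unsatisfiable subsystem.

Our prover intervenes only when a subsystem has nearly one equation per variable. Such a subsystem may be inconsistent. However, each of its linear dependencies is a coincidence of probability $n^{-\Omega(1)}$, while each of its equations gives the adversary only about $\Delta$ choices. So dependencies make up a fraction of roughly $\log\Delta/\log n$ of the subsystem. The prover pays for them in advance by giving each equation weight $w$ instead of 1.

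### 4.2 Closed Sets

Call a reachable set $S$ *closed* if $\delta(B)\ge\delta(S)$ for every reachable $B\supseteq S$. The empty set is closed by hypothesis. No equation has exactly two variables in a closed set, because adding the third would lower $\delta$.

Until the end of Section 4.3, fix a closed set $S$ with $\delta(S)\le2r-2$, and an equation $C$ that is not inside $S$.

**Claim 12** *There is a closed set $B$ containing $S$ and the variables of $C$, with $\delta(B)\le\delta(S)+2$. Every $F$ with $S\subseteq F\subseteq B$ has $\delta(F)\ge\delta(S)$.*

PROOF: Append the missing variables of $C$ to the ordering of $S$. The last one completes an equation, so all new prefixes have $\delta\le\delta(S)+2$, and the resulting set is reachable. Let $B$ minimize $\delta$ among its reachable supersets. Then $B$ is closed.

Now let $F$ minimize $\delta$ subject to $S\subseteq F\subseteq B$. The function $\delta$ is submodular, so every prefix $P$ of the ordering of $B$ satisfies
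$$\delta(P\cap F)\le\delta(P)+\delta(F)-\delta(P\cup F)\le\delta(P)\le2r.$$
Thus $F$ is reachable, and $\delta(F)\ge\delta(S)$ because $S$ is closed. $\square$

The *link graph* $\Gamma_S$ has the variables outside $S$ as vertices. Each equation with exactly one variable in $S$ gives an edge between its other two variables. We call the components of $\Gamma_S$ *classes*.

Let $S'$ be the union of $S$ and the classes that meet $C$.

**Claim 13** *Every class is a tree. An equation disjoint from $S$ meets three distinct classes. Moreover $S'\subseteq B$ and $\delta(S')\le\delta(S)+2$. Every equation with at least two variables in $S'$ is inside $S$, or is an edge of an added class, or is $C$.*

PROOF: Add $k$ variables of a class to $S$, keeping the added set connected. This gives a reachable set with $\delta\le\delta(S)+1-(k-1)\gamma$. Hence $k-1\le1/\gamma$.

There is no cycle of length at most $2/\gamma+2$. It follows that classes are trees, that an equation disjoint from $S$ meets three classes, and that two such equations share at most one class. This also gives the last assertion.

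Finally, we can build $S'$ by adding the variables of $C$ and then following link edges. Each step along a link edge completes an equation that already has two variables present. Such a step lowers $\delta$ and cannot leave the closed set $B$. $\square$

### 4.3 Sparsity and Approximate Satisfiability

Let $T=B\setminus S'$, and let $E$ be the set of equations inside $B$ but not inside $S'$. We regard them as vectors in $\mathbb F_2^T$. By Claim 13 each has weight at least two.

For $F\subseteq T$, Claims 12 and 13 give $\delta(S'\cup F)\ge\delta(S')-2$. Therefore
$$\#\{\text{equations of }E\text{ supported in }F\}\le\frac{|F|+2}{1+\gamma}.\tag{2}$$

For $A\subseteq E$, let $\nu(A)$ be its nullity, and let $f(A)$ be the number of unit vectors in its span.

**Lemma 14** *Every $A\subseteq E$ satisfies $\nu(A)+f(A)\le\beta|A|$.*

PROOF: If $|A|\le g$, then $A$ has no cycle. Every nonempty subset of $A$ then has at least two variables of $T$ that occur exactly once, so $\nu(A)=f(A)=0$.

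Suppose $|A|>g$. Start with $W=\mathrm{span}(A)$. While some nonzero coset of $W$ contains more than $\sqrt n$ unit vectors, add one of them to $W$. Each addition puts more than $\sqrt n$ new unit vectors in $W$, all belonging to variables that occur in $A$. So the number of additions is $p\le3|A|/\sqrt n\le 3|A|/g$.

Let $F$ be the set of variables whose unit vectors lie in the final $W$, and let $U=T\setminus F$. Let $A_1$ consist of the equations of $A$ supported in $F$, and let $A_2=A\setminus A_1$.

The vectors of $A_2|_U$ are nonzero and lie in $W$. By the definition of $F$, each has weight at least two. By the stopping rule, no coset of their span contains more than $\sqrt n$ unit vectors of $\mathbb F_2^U$. Also $|A_2|\le|T|+2\le n/10$. Genericity now shows that $A_2|_U$ has nullity $\nu'\le5|A|/g$.

We compute the dimension of $W$ in two ways:
$$|F|+|A_2|-\nu'=\dim W\le|A_1|+|A_2|-\nu(A)+p.$$
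Bounding $|A_1|$ by (2) gives
$$\frac{\gamma}{1+\gamma}|F|+\nu(A)\le2+\nu'+p\le\frac{10|A|}{g}.$$
Since $f(A)\le|F|$, the lemma follows. $\square$

**Lemma 15** *Every assignment to $S'$ has a random extension to $B$ in which each variable of $T$ is uniform and each equation of $E$ is violated with probability at most $\beta$.*

PROOF: Call $I\subseteq E$ *safe* if it is linearly independent and its span contains no unit vector. Given nonnegative weights on $E$, scan the equations from heaviest to lightest, and add each to $I$ if $I$ remains safe.

Let $A$ be any prefix of the scan. Each rejected equation of $A$ is spanned by $I\cap A$ together with at most one unit vector from the span of $A$. Hence $\mathrm{rank}(A)\le|I\cap A|+f(A)$, and so
$$|A\setminus I|\le\nu(A)+f(A)\le\beta|A|.$$
The weight function is a nonnegative combination of indicators of prefixes. So the rejected equations carry at most a $\beta$ fraction of the weight.

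By the minimax theorem, there is a distribution on safe sets that omits each equation with probability at most $\beta$. Draw $I$ from it, and then draw a uniform solution of $I$, keeping the given values on $S'$. Solutions exist because $I$ is independent. Each variable of $T$ is uniform because its unit vector is outside the span of $I$. $\square$

### 4.4 Fractional Solutions and Protection Matrices

For a vertex $u$ of an equation on $x_i,x_j,x_k$, define the affine function
$$\ell_u(x)=\tfrac14(1+u_ix_i+u_jx_j+u_kx_k).$$
The four functions of an equation sum to 1. If $x$ satisfies the equation, then $\ell_u(x)$ is the indicator that $x$ agrees with $u$. If $x$ violates it, then $\ell_u(x)=\pm1/2$.

Let $a$ be any assignment to a closed set $S$, and let $\bar a$ be its extension by zeros. Define
$$y(S,a)_u=\begin{cases}\mathbf 1[a\text{ agrees with }u]&\text{if the equation of }u\text{ is inside }S,\\ w\,\ell_u(\bar a)&\text{otherwise.}\end{cases}$$
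This vector is in $K_0$. Indeed, if two vertices disagree on a variable of $S$, then one of them has value zero. If they disagree on another variable, then both have value at most $1/2$.

Suppose now that $\delta(S)\le2r-2$. Let $x$ be a uniform extension of $a$ that satisfies all the link equations. The classes are trees, so this amounts to choosing an independent sign for each class. For each equation $C$, let $\xi_C$ be an independent bit of mean $w$.

Put $X_0=1$. For a vertex $u$ of $C$, put $X_u=y(S,a)_u$ if $C$ is inside $S$, and $X_u=\xi_C\,\ell_u(x)$ otherwise. Our matrix is
$$Y_{u,v}=\mathbb E[X_uX_v].$$
It is positive semidefinite, and its zeroth row is $(1,y(S,a))$.

For vertices $u,v$ of the same equation not inside $S$, we have
$$\mathbb E[\ell_u\ell_v]=\mathbf 1[u=v]\,\mathbb E[\ell_u].$$
For a link equation this holds because the $\ell_u$ are indicators of disjoint events. For any other equation it holds because its three variables are independent and uniform. In particular, the diagonal of $Y$ equals its zeroth row.

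### 4.5 Putting Everything Together

We prove by induction on $k\le r$ that $y(S,a)\in K_k$ whenever $S$ is closed and $\delta(S)\le2(r-k)$. Lemma 5 is the case $S=\emptyset$, $k=r$. We have already checked $k=0$.

Let $k\ge1$ and $y=y(S,a)$. By induction $y\in K_{k-1}$, which takes care of vertices whose equations are inside $S$. So let $u$ belong to an equation $C$ not inside $S$. We have
$$1-X_u=(1-\xi_C)+\sum_{u'\in C,\ u'\ne u}X_{u'}.$$
Thus $Y_0-Y_u$ is the sum of the other three rows of $C$ and a nonnegative multiple of $(1,y')$, where $y'$ is $y$ with the coordinates of $C$ set to zero. By Fact 1, it is enough to show that $z=Y_u/y_u$ gives a point of $K_{k-1}$ whenever $y_u>0$.

Take $B$ and $S'$ as in Section 4.2. Let $a'$ be the extension of $a$ to $S'$ that agrees with $u$ and satisfies the link equations of the added classes. Independence of the classes gives $\mathbb E[\ell_u(x)x_i]=\mathbb E[\ell_u]\,\bar a'_i$ for every variable $i$. Hence
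$$z_v=w\,\ell_v(\bar a')$$
whenever the equation of $v$ is neither $C$ nor inside $S$.

Extend $a'$ to $a''$ on $B$ by Lemma 15, so that $\mathbb E[\bar a'']=\bar a'$. We claim that $z_v\le\mathbb E[y(B,a'')_v]$ for all $v$. Let $C'$ be the equation of $v$.

1. If $C'$ is inside $S$, or $C'=C$, the two sides are the same indicator.
2. If $C'$ is any other equation inside $S'$, then $a'$ satisfies it by Claim 13. The right side is $\ell_v(\bar a')\ge z_v$.
3. If $C'$ is not inside $B$, the two sides are equal because $\ell_v$ is affine.
4. If $C'\in E$, the right side is at least $\ell_v(\bar a')-\beta/2$. At most one variable of $C'$ is in $S'$, so $\ell_v(\bar a')\in\{0,1/4,1/2\}$. If it is 0 there is nothing to prove. Otherwise $\ell_v(\bar a')-\beta/2\ge(1-2\beta)\ell_v(\bar a')=z_v$.

Since $\delta(B)\le\delta(S)+2$, every $y(B,a'')$ is in $K_{k-1}$. Convexity and Fact 1 give $z\in K_{k-1}$, and Lemma 5 is proved. $\square$

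## 5 The Adversary

### 5.1 Just Past the Threshold

Start with a set of *active* variables. One step of *propagation* activates the third variable of every equation that has two active variables. The following lemma is proved in the Appendix.

**Lemma 16** *For every $\varepsilon>0$ and every sufficiently large constant $\Delta$ there is a constant $L$ such that, with high probability, there is a set $Q$ of at most $(1+\varepsilon/2)r^*$ equations whose variables activate at least $n/2$ variables within $L$ steps.*

PROOF OF LEMMA 8: Assume $\varepsilon\le1$ and $r=\lceil(1+\varepsilon)r^*\rceil$. In this proof $m$ denotes the actual number of equations. The *deficit* of an equation is $d_C(y)=1-\sum_{u\in C}y_u$, which is nonnegative on $K_1$.

Let $\zeta>0$ be small in terms of $\Delta$ and $L$. Put $\omega=\varepsilon\zeta/100$ and $\eta=\zeta\omega/20$. Suppose that some $y\in K_r$ has total deficit at most $\eta m$.

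*Step 1: fixing the equations of $Q$.* We spend about one round per equation. Let $R$ be the set of equations of $Q$ that currently have no vertex of value 1, and put
$$\Psi(y)=\omega\sum_Cd_C(y)+\sum_{C\in Q}d_C(y).$$
Give each vertex $u$ of $C$ the weight $c_u=\omega+\mathbf 1[C\in R]$. Choose $u$ with probability $c_uy_u/(c\cdot y)$ and move to $y^u$. Since $Y$ is positive semidefinite,
$$\mathbb E[c\cdot y^u]=\frac{c^{\mathsf T}Yc}{c\cdot y}\ge c\cdot y.$$
Equations of $Q\setminus R$ keep deficit zero, so $\mathbb E[\Psi(y^u)]\le\Psi(y)$.

Repeat this until $|R|\le\zeta m$, or $\Psi>\zeta\omega m$, or $r-1$ moves have been made. The process $\Psi$ is a nonnegative supermartingale that starts at no more than $2\eta m$. So the second event has probability at most $1/10$.

Before we stop, $c\cdot y\ge|R|-\Psi\ge\zeta m/2$. A move therefore misses the equations of $R$ with probability at most $2\omega/\zeta=\varepsilon/50$. With probability at least $9/10$, at most $\varepsilon r/5$ moves miss. Every other move shrinks $R$, and $|Q|+\varepsilon r/5<r-1$. Hence some outcome is a point $y\in K_1$ with $|R|\le\zeta m$ and total deficit at most $\zeta m$.

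*Step 2: propagating.* Put $\tau=3^{-L}/4$. Call an equation *bad* if it is in $R$ or has deficit above $\tau$. There are at most $\zeta(1+1/\tau)m$ bad equations.

For each $\theta>0$ there is $\theta'>0$ such that, with high probability, every set of at most $\theta'n$ variables meets at most $\theta n$ equations. Indeed, the failure probability is at most $2^n(3e\Delta\theta'/\theta)^{\theta n}$. Applying this $L$ times shows that, for small $\zeta$, at most $n/4$ variables have a bad equation in their derivation from $Q$. Let $V$ be the set of remaining activated variables, so that $|V|\ge n/4$.

For each variable $i$, choose the sign $a_i$ that minimizes
$$\mathrm{err}_i=\max\{y_u:u\text{ gives }x_i\text{ the value }-a_i\}.$$
The variables of $Q\setminus R$ have error zero. Suppose that an equation is not bad and that two of its variables have error at most $t$. Its vertex that agrees with $a$ on those two variables has value at least $1-\tau-3t$. By the edge constraints, the third variable has error at most $\tau+3t$. Hence all variables of $V$ have error at most $3^L\tau/2=1/8$.

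It follows that an equation inside $V$ that $a$ violates has deficit at least $1/2$. For large $\Delta$, with high probability, every assignment to every set of at least $n/4$ variables violates at least $m/200$ equations inside that set. This is a Chernoff bound, with mean at least $(1-o(1))\Delta n/128$, and a union bound over $3^n$ partial assignments. So the total deficit is at least $m/400$, a contradiction for small $\zeta$. $\square$

### 5.2 Closing the Gap

PROOF OF LEMMA 9: Split the variables into $q$ blocks of size at most $2n/q$. For a block $S$, let $E_S$ be the set of equations $x_ix_jx_k=b_C$ whose first variable $i$ is in $S$.

By Hoeffding's inequality and a union bound, with high probability all blocks satisfy
$$\sum_{C\in E_S}b_C\,a_ix_jx'_k\le3\sqrt{n|E_S|}$$
for all $a\in\{0,\pm1\}^S$ and $x,x'\in\{\pm1\}^n$. By Grothendieck's inequality, replacing $x_jx'_k$ by inner products of unit vectors increases this bound by a factor less than 2.

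Fix $y\in K_r$ and a block $S$. Call $i\in S$ *fixed* if some vertex that assigns $x_i$ has value 1. While an unfixed variable of $S$ is assigned by a vertex of value above $1/8$, branch at random on that vertex using Fact 2. Each branching fixes a new variable of $S$ with probability above $1/8$. Stop after at most $r-1$ branchings. The final point is in $K_1$ and has mean $y$, and the process is cut short with probability at most $8|S|/(r-1)$.

Consider a final point at which the process was not cut short. Let $a_i$ be the value of $x_i$ if $i$ is fixed, and 0 otherwise. Let $P_j$ be the projection onto the span of the Gram vectors of the vertices that set $x_j=1$. Put $\mathbf v_j=(2P_j-I)\mathbf b_0$. This is a unit vector, and $\mathbf v_j\cdot\mathbf b_u=u_j\|\mathbf b_u\|^2$ whenever $u$ assigns $x_j$.

We claim that the total weight $W$ of an equation $C\in E_S$ satisfies
$$W\le\tfrac12(1+b_C\,a_i\,\mathbf v_j\cdot\mathbf v_k).$$
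If $a_i=0$, each of its four vertices has value at most $1/8$. Otherwise only the two vertices $u,u'$ that agree with $a_i$ have weight. The vector $\mathbf b_u-\mathbf b_{u'}$ has squared norm $W$, and its inner product with $u_j\mathbf v_j+u_k\mathbf v_k$ is $2W$. The claim follows from Cauchy–Schwarz.

So $E_S$ has weight at most $|E_S|/2+3\sqrt{n|E_S|}$ at such a point, and at most $|E_S|$ at any other final point. Take expectations, sum over the blocks, and use $\sum_S\sqrt{|E_S|}\le\sqrt{qm}$. $\square$

## A Appendix: Properties of Random Instances

In the Poisson model, the triples of variables carry independent Poisson numbers of equations, with mean $p=m/\binom n3$. The expected number of $k$-element sets of equations is $m^k/k!$.

### A.1 Proof of Lemma 6

The expected number of cycles of length $k$ is at most $(7\Delta)^k$. The expected number of equations on cycles of length at most $g$ is therefore at most $g^2\sqrt n$. Markov's inequality gives the first assertion.

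Let $A$ and $U$ be as in Definition 4, with the coset condition satisfied. Nullity is additive over the components of the incidence graph of $A|_U$, and each component inherits the coset condition. So we may assume that this graph is connected, with $k$ equations and nullity $\kappa\ge1$.

The graph has cycle rank at least $\kappa$. To see this, note that deleting an equation on a cycle lowers the cycle rank by at least one and the nullity by at most one, and that a forest has nullity zero.

List the $3k$ variable positions of $A$ in the order in which they were generated. By the bound on the cycle rank, at least $k-1+\kappa$ positions repeat an earlier variable of $U$. Exactly $\kappa$ vectors of $A|_U$ are spanned by earlier ones. Call the last $U$-position of each of these equations *forced*. Mark every position as outside $U$, new, forced, or an ordinary repeat. There are at least $k-1$ ordinary repeats.

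Fix the marks and expose the positions in order. An ordinary repeat has conditional probability at most $4k/n\le1$. At a forced position, the unit vector must lie in a coset determined by the marks and the earlier positions, and that coset must contain at most $\sqrt n$ unit vectors. This has conditional probability at most $2/\sqrt n$. So the expected number of marked configurations is at most
$$\frac{m^k}{k!}\,4^{3k}\Big(\frac{4k}n\Big)^{k-1}\Big(\frac2{\sqrt n}\Big)^{\kappa}\le n\,(1400\Delta)^k\,n^{-\kappa/2}\le2^{-k}\,n^{1+k/(2g)-\kappa/2}.$$
The sum over all $k$ and all $\kappa\ge4+k/g$ is $O(1/n)$. After the deletion, $\kappa\ge1$ implies $k>g$, and so $\kappa\le5k/g$. $\square$

### A.2 Proof of Lemma 7

For part 1, let $k$ be the least integer above $s/(1+2\gamma)$. The expected number of sets of size $s$ with at least $k$ equations inside is at most
$$\binom ns\frac{(m(s/n)^3)^k}{k!}\le\big(11\Delta(s/n)^{1-2\gamma}\big)^k.$$
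The base is at most $1/2$ for $s\le s_0$, and it tends to zero for $s\le\ln n$. So the sum over $s\le s_0$ tends to zero. Finally, $m(S)\le|S|/(1+2\gamma)$ implies $\delta(S)\ge\gamma|S|/2$.

For the rest of the Appendix, $o(1)$ denotes a quantity that tends to zero as $\Delta\to\infty$, provided that $n$ is large in terms of $\Delta$. Put
$$s^*=\Big\lfloor\frac n{6\Delta}\Big\rfloor,\qquad h=\frac{s^*}{\ln\Delta},\qquad\mu=m\Big(\frac{s^*}n\Big)^3\le\frac{s^*}{36\Delta},\qquad\sigma(S)=|S|-m(S).$$
Let $\alpha(d)=d-1-\ln d$ for $d\le1$, and $\alpha(d)=0$ for $d>1$. Let $\Lambda(d)=\int_0^d\alpha$. Note that $\Lambda(1)=1/2$ and $r^*=(1+o(1))h/4$.

**Step 1: a crude bound.** The expected number of sets of size $s\le s^*$ with at least $s+h$ equations inside is at most
$$(e^2\Delta s/n)^s\,(e\Delta s^2/n^2)^{h}\le2^{s^*}\Delta^{-h}=(2/e)^{s^*}.$$
So, with high probability, all sets of size at most $s^*$ have $\sigma\ge-h$. For these sets $\sigma-\delta=\gamma\,m(S)=o(h)$.

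**Step 2: reachable sets have few seeds.** We show that, with high probability, every $(2r+1)$-reachable set $S$ of size $s\le s^*$ is activated by some $\xi s^*$ of its variables, where $\xi=\Theta(1/\ln\ln\Delta)$.

Let $J=\lfloor\sqrt{\ln\Delta}\rfloor$. Choose prefixes $\emptyset=P_0\subseteq\dots\subseteq P_J=S$ with increments of size at most $2s^*/J$. All of them have $\sigma\le h$. Let $Q_j$ be the result of propagating from $P_{j-1}$ within $P_j$, so that $\sigma(Q_j)\le h$, and put $Z_j=P_j\setminus Q_j$.

An equation inside $P_j$ but not inside $Q_j$ has two or three variables in $Z_j$. Those with two form a multigraph on $Z_j$, with $l_j$ edges and $c_j$ components, of which $c'_j$ contain a cycle. Let $t_j$ count those with three. One variable from each component activates $S$, so we must bound $c=\sum_jc_j$.

By Step 1, $|Z_j|-l_j-t_j=\sigma(P_j)-\sigma(Q_j)\le2h$. Apply Step 1 also to the union of $Q_j$ and the cyclic components. It shows that these components together have at most $2h$ more edges than vertices, so $l_j\le|Z_j|-c_j+c'_j+2h$. By Lemma 6, $\sum_jc'_j\le n^{2/3}+n/g\le h$. Thus $t=\sum_jt_j$ satisfies
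$$t\ge c-5Jh.$$

We count these configurations as follows, writing $k=m(S)$.

- Choose $S$ and its subset $\bigcup_jZ_j$.
- Choose the $k-t$ equations that are not inside any $Z_j$, and mark those that are edges of the multigraphs. This determines the components.
- Assign the components to the sets $Z_j$, in at most $J^c$ ways.
- Choose the last $t$ equations. The triples available to them have total mean at most $8\mu/J^2$.

The expected number of configurations is at most
$$\binom ns2^{s+k}\,\frac{\mu^{k-t}}{(k-t)!}\,J^c\,\frac{(8\mu/J^2)^t}{t!}\le2^{O(s^*)}\Delta^{s-k}J^{c-2t}\le2^{O(s^*)}J^{-c}.$$
Here we used $\binom ns\le(7\Delta)^se^{s^*}$, $k\le2s^*$, $s-k\le h$ and $Jh\ln J=o(s^*)$. There are only polynomially many choices of $s,k,t,c$. So $c=O(s^*/\ln J)$ with high probability.

**Step 3: a large deviation bound.** We show that the following holds with high probability. Let $S$ be $(2r+1)$-reachable and stable under propagation, and let $|S|\le s\le s^*$. If $S$ together with one variable $v$ activates at least $s$ variables, then
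$$\delta(S)\ge\big(\Lambda(s/s^*)-o(1)\big)h.\tag{3}$$

Fix a set of $a\le\xi s^*$ seeds and a variable $v$. Process the active variables one at a time, in order of activation. To process a variable, examine the triples formed by it, an earlier processed variable, and an unprocessed variable. Each triple is examined by running a unit-rate Poisson process for time $p$, and no triple is examined twice. An equation that we find is *useful* if it activates a variable, and *extra* otherwise. The first time that the queue is empty, activate $v$. Stop after processing $s$ variables.

Let $N_t$ count the useful equations found at step $t$. Let $M$ count the extra equations found while at most $s^*$ variables are active. The time during which we can add to $N_t$ is at most $ptn=(1+o(1))t/s^*$. The total time during which we can add to $M$ is at most $\mu$.

If the seeds are those given by Step 2 for a set $S$ as above, then
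$$M\ge a-\sigma(S),\qquad\sum_{t\le t'}N_t\ge t'-a-1\quad\text{for all }t'\le s.\tag{4}$$

Put $\lambda_t=-\ln\max(\xi,t/s^*)$ and $\theta=\ln(\xi\Delta)$. The exponential martingale of the Poisson process gives
$$\mathbb E\exp\Big(\theta M+\sum_{t\le s}\lambda_tN_t\Big)\le\exp\Big(e^\theta\mu+\sum_{t\le s}(e^{\lambda_t}-1)ptn\Big)\le\exp\Big(\sum_{t\le s}\Big(1-\frac t{s^*}\Big)+o(s^*)\Big).$$
The $\lambda_t$ are nonnegative and nonincreasing. By summation by parts, (4) implies
$$\sum_t\lambda_tN_t\ge\sum_t\lambda_t-(a+1)\lambda_1=\sum_t\lambda_t-o(s^*).$$
So, for a given value $\sigma\in[-h,h]$ of $\sigma(S)$, the event (4) has probability at most
$$\exp\big(-s^*\Lambda(s/s^*)-\theta(a-\sigma)+o(s^*)\big).$$

There are at most $n\binom na\le n(7\Delta/\xi)^ae^{\xi s^*}$ choices of the seeds and $v$. The union bound is therefore
$$\exp\big(\sigma\ln\Delta-s^*\Lambda(s/s^*)+o(s^*)\big).$$
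Summing over $a$, $s$ and $\sigma$ proves (3) with $\sigma(S)$ in place of $\delta(S)$. By Step 1 the two differ by $o(h)$.

**Step 4: conclusion.** Let $S$ be $2r$-reachable, and now let $P_i$ denote its prefix of length $i$. Let $\bar P_i$ be the set that $P_i$ activates. Propagation lowers $\delta$, so $\delta(\bar P_i)\le2r$. By induction on $i$, each $\bar P_i$ is $(2r+1)$-reachable.

Suppose that some $\bar P_i$ has size at least $s^*$, and take the first such $i$. Applying (3) to $\bar P_{i-1}$ with $s=s^*$ gives $2r\ge(1/2-o(1))h$. This contradicts $r\le(1-\varepsilon)r^*$. Hence the set $\bar S$ activated by $S$ has size less than $s^*$.

If $\delta(S)<0$, then $\delta(\bar S)<0$, and part 1 gives $|\bar S|>s_0\ge s^*/4$. But then (3), with $s=|\bar S|$, gives $\delta(\bar S)\ge(\Lambda(1/4)-o(1))h>0$. This is a contradiction. $\square$

### A.3 Proof of Lemma 16

Fix $\rho>0$ small in terms of $\varepsilon$. Let $d_0=1/\ln^2\Delta$ and $d_{j+1}=(1+\rho)d_j$, stopping at the first value that is at least 20. Put
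$$k_j=\Big\lfloor\frac{(1-\rho)\ln\Delta}{\alpha(d_j)+\rho}\Big\rfloor,\qquad z=n\Delta^{-1+\rho/2}.$$
The $k_j$ tend to infinity with $\Delta$, uniformly in $j$. We need three properties, each of which holds with high probability.

*(i) For every $S$ of size $\lceil d_js^*\rceil$, the graph $\Gamma_S$ contains at least $z$ disjoint connected sets of size $k_j$.*

For fixed $S$, the edges of $\Gamma_S$ appear independently with probability $(1+o(1))d_j/n$. Write $k=k_j$, and make $\lfloor n/(k\ln\Delta)\rfloor$ trials. Each trial explores the component of an unused vertex among the unused vertices, and stops if it finds $k$ of them.

The trials use at most $n/\ln\Delta$ vertices in all, and pairs of unused vertices remain unexposed. So each trial succeeds with at least the probability that a given vertex lies in a component of size $k$ in a random graph of mean degree $d=(1-o(1))\min(d_j,1)$. As $n\to\infty$, that probability tends to
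$$\frac{e^{-dk}(dk)^{k-1}}{k!}\ge\frac{e^{-\alpha(d)k}}{3k^{3/2}}\ge\frac{\Delta^{-1+\rho}}{3k^{3/2}}.$$
For large $\Delta$, a Chernoff bound gives at least $z$ successes except with probability $e^{-\Omega(z)}$. There are only $\exp(O(n\ln\Delta/\Delta))$ choices of $S$.

*(ii) Any two disjoint sets of $\lceil z/3\rceil$ variables are met by a common equation.*

A fixed pair fails with probability $\exp(-\Omega(z\Delta^{\rho/2}))$, and there are $\exp(O(z\ln\Delta))$ pairs.

*(iii) For the last $j$ and every $S$ of size $\lceil d_js^*\rceil$, the graph $\Gamma_S$ has a component of size at least $n/2$.*

Otherwise it has a cut with no edges and at least $n/4$ vertices on each side. This has probability at most $2^ne^{-19n/16}$, which is again enough for a union bound over $S$.

We now build $Q$. Begin with at most $\lceil d_0s^*\rceil=o(r^*)$ equations that cover $\lceil d_0s^*\rceil$ variables.

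At stage $j$, take a set $S$ of $\lceil d_js^*\rceil$ variables that are already activated, together with the connected sets given by (i). The stage uses only $O(s^*)=o(z)$ of these sets. So by (ii) we can always find an equation that meets two unused ones. Adding it to $Q$ activates $2k_j$ variables outside $S$, at most $k_j$ steps after $S$ is active. Continue until the set $S$ and the sets used contain $\lceil d_{j+1}s^*\rceil$ variables.

Since $\alpha$ is nonincreasing, the number of equations added in all the stages is at most
$$\sum_j\Big(\frac{(d_{j+1}-d_j)s^*}{2k_j}+2\Big)\le\big(\Lambda(1)+O(\rho)+o(1)\big)\frac h2=\big(1+O(\rho)+o(1)\big)r^*.$$

Finally, in the component given by (iii), choose a maximal set of vertices at pairwise distance more than $2\Delta^2$. It has $O(n/\Delta^2)=o(r^*)$ elements. Add to $Q$ one equation containing each of them. The whole component is then active within $2\Delta^2$ further steps.

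The total number of steps is at most $\sum_jk_j+2\Delta^2$, which does not depend on $n$. For small $\rho$ and large $\Delta$ we have $|Q|\le(1+\varepsilon/2)r^*$. $\square$

## References

[AAT05] M. Alekhnovich, S. Arora, and I. Tourlakis. Towards strong nonapproximability results in the Lovasz-Schrijver hierarchy. STOC, 2005.

[ACGM20] P. Ayre, A. Coja-Oghlan, P. Gao, and N. Müller. The satisfiability threshold for random linear equations. *Combinatorica*, 2020.

[AK21] O. Angel and B. Kolesnik. Large deviations for subcritical bootstrap percolation on the Erdős–Rényi graph. *Journal of Statistical Physics*, 2021.

[FKR17] U. Feige, M. Krivelevich, and D. Reichman. Contagious sets in random graphs. *Annals of Applied Probability*, 2017.

[FO06] U. Feige and E. Ofek. Random 3CNF formulas elude the Lovász theta function. arXiv:cs/0603084, 2006.

[GMPT07] K. Georgiou, A. Magen, T. Pitassi, and I. Tourlakis. Integrality gaps of 2 − o(1) for vertex cover SDPs in the Lovász-Schrijver hierarchy. FOCS, 2007.

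[Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.

[KMOW17] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[LS91] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1991.

[Ope26] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

[PP26] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[RRS17] P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC, 2017.

[Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.

[SS88] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *Journal of the AMS*, 1988.

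[STT06] G. Schoenebeck, L. Trevisan, and M. Tulsiani. A linear round lower bound for Lovasz-Schrijver SDP relaxations of Vertex Cover. ECCC Report 98, 2006.
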